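# KNN Information Estimators with Dimension-Free Rates for Distributions of Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence rates of $k$ nearest neighbor (kNN) estimators of entropy and mutual information deteriorate with the dimension $d$, and the known conditions for the parametric rate ask for a number of derivatives proportional to $d$. In this paper, we analyze a fixed signed sum of Kozachenko–Leonenko (KL) estimators, each computed after rescaling the coordinates by powers of two. If the log-density has mixed Hölder smoothness $s$ and the tail exponent is $\tau$, its root mean square error is at most $N^{-\min\{1/2,\,2s,\,\tau\}}$ up to logarithmic factors, in every dimension. The estimator uses neither $s$ nor $\tau$. After averaging over subsamples, it is asymptotically efficient whenever $s>1/4$ and $\tau>1/2$, and no estimator can lower either threshold. The results cover outputs of unknown memoryless channels and graphical models with unknown graphs. We prove them for a larger family, in which the density may vanish, and we determine the minimax exponent of this family for both entropy and mutual information.

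## I. Introduction

Entropy and mutual information are used in feature selection, clustering and independence testing, where they must be estimated from $N$ samples of an unknown distribution on $\mathbb R^d$. This can be done with histograms, with a smooth estimate of the probability density function (pdf), or directly with kNN distances. The last approach includes the KL entropy estimator [2] and the KSG mutual information estimator [3], which are popular because they need almost no tuning.

These estimators were analyzed in [1], [4]–[6], among other works. Zhao and Lai [1] treated pdfs with bounded Hessian that satisfy $P(f(X)\le t)\le\mu t^\tau$. They bounded the bias of a truncated KL estimator by $\mathcal O(N^{-2\tau/(d+2)}\ln N)$ and showed near optimality for $\tau=1$. Sharp minimax rates over Lipschitz balls are given in [7].

Better behaved tails do not remove the effect of the dimension. Even for a Gaussian pdf, the KL bias has order $N^{-2/d}$ when $d\ge3$ [8], [9]. Weighted estimators cancel the leading terms [8]–[11], but they need more smoothness as $d$ grows. The efficiency theorem of [9] assumes more than $d/2$ derivatives and a moment of order above $d$.

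Many multivariate distributions have few derivatives but are far from the worst case. Two examples are the output of $d$ uses of a memoryless channel and a Markov random field with Lipschitz potentials. We ask whether a kNN estimator can attain the parametric rate for such distributions in every dimension, without knowing their structure. It is noted in [1] that kernel methods may require a separate bandwidth for each coordinate. Our approach is to use all dyadic choices of relative scale at once, with signs that make their errors cancel. We make the following contributions.

Firstly, we construct a combined KL estimator and bound its bias and variance. The assumptions involve a mixed smoothness $s$, a tail exponent $\tau$, and a parameter $\gamma$ that describes how quickly the pdf may approach zero. Up to logarithms, the bias is at most $N^{-\min\{2s,\kappa\}}$, with $\kappa=\tau/(1+\gamma d)$. The two examples above have $\gamma=0$, so the exponent does not involve $d$. A bounded Hessian corresponds to $\gamma=1/2$, which gives the exponent of [1].

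Secondly, we show that a subsample average of this estimator is efficient if $s>1/4$ and $\kappa>1/2$. The same holds for mutual information.

Thirdly, we prove that the minimax exponent for both problems is
$$\min\left\{\frac12,\ \frac{4s}{4s+1},\ \frac{\tau}{1+\gamma d}\right\}.$$
Hence, boundary cases aside, our kNN estimator is efficient on every class in the family on which any estimator attains the parametric rate.

Several of our tools come from earlier work. The signs are those of the sparse grid combination technique [12], [13], which was applied to histogram density estimates in [14]. Dimension-free exponents are known for smooth functionals under bounded sectional variation [15], and for density estimation in Markov random fields [16]. The threshold $1/4$ is classical for smooth functionals in one dimension [17]–[19]. To our knowledge, these ideas have not led before to dimension-free exponents for kNN information estimators, or to the minimax exponent above for pdfs that approach zero.

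Section II treats entropy and Section III treats mutual information. Section IV gives examples, and Section V concludes. The main text outlines the proofs, and the appendices give them in full.

## II. Combined KL Entropy Estimator

Let $x(1),\dots,x(N)$ be i.i.d. copies of $X\in\mathbb R^d$ with pdf $f$, and let $h(X)=-\int f\ln f$. Fix an integer $k\ge1$. For $l\in\{0,1,\dots\}^d$, define
$$|l|=l_1+\dots+l_d,\qquad n_l=2^{|l|},\qquad \|x\|_l=\max_i 2^{l_i}|x_i|.$$
Among the first $n_l$ samples, let $\epsilon_l(j)$ be the $\|\cdot\|_l$ distance from $x(j)$ to its $k$-th nearest neighbor. Following the use of truncation in [1], [4], let $\rho_l(j)$ be $\epsilon_l(j)$ clipped to $[1/n_l,n_l]$. The truncated KL estimator for this norm is
$$\hat h_l=-\psi(k)+\psi(n_l)+\ln\frac{2^d}{n_l}+\frac d{n_l}\sum_{j=1}^{n_l}\ln\rho_l(j),\tag{1}$$
in which $\psi$ is the digamma function. With $L=\lfloor\log_2N\rfloor$, the combined KL estimator is
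$$\hat h(X)=\sum_{q=0}^{d-1}(-1)^q\binom{d-1}{q}\sum_{|l|=L-q}\hat h_l.\tag{2}$$
It consists of $\mathcal O((\ln N)^{d-1})$ ordinary kNN computations.

For $d=2$, (2) is $\sum_{i=0}^L\hat h_{(i,L-i)}-\sum_{i=0}^{L-1}\hat h_{(i,L-1-i)}$. An error that depends only on $l_1$ telescopes to its value at $l_1=L$. It is therefore incurred at resolution $1/N$, although no single term resolves both coordinates that finely.

Let $\Delta_{i,a}\phi(x)=\phi(x+ae_i)-\phi(x)$, with $e_i$ the $i$-th unit vector. For $S\subseteq\{1,\dots,d\}$, let $\Delta_v^S=\prod_{i\in S}\Delta_{i,v_i}$. Denote by $\mathcal R$ the set of cubes $j+[0,1)^d$, $j\in\mathbb Z^d$.

**Assumption 1.** There are constants $0<s\le1$, $0\le\gamma\le1/(sd)$, $0<\tau\le1$ and $M$ such that:

(a) For all $x\in\mathbb R^d$, $t\in(0,1]$, $v\in[-1,1]^d$ and nonempty $S$,
$$|\Delta^S_{t^\gamma v}f(x)|\le M\,(f(x)+t)\prod_{i\in S}|v_i|^s.$$

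(b) For all $t>0$,
$$\sum_{R\in\mathcal R}\min\{P(R),t\}\le Mt^\tau.$$

Denote this class of pdfs by $\mathcal F$, and put $\kappa=\tau/(1+\gamma d)$.

Condition (a) says that where $f$ has height $t$, it has mixed Hölder smoothness $s$ relative to that height, on the length scale $t^\gamma$. It involves differences in up to $d$ coordinates, but never two in the same coordinate, and it allows $f$ to be nowhere differentiable. Condition (b) is a version of the tail condition of [1] for unit cubes. It requires no moments. It implies the condition of [1], and the two are equivalent if $\gamma=0$ and $\tau<1$ (Proposition 2).

**Theorem 1.** Uniformly over $f\in\mathcal F$,
$$\left|\mathbb E[\hat h(X)]-h(X)\right|=\mathcal O\!\left(N^{-\min\{2s,\kappa\}}(\ln N)^{d+1}\right).$$

*Proof.* (Outline) The sample size in (1) is tied to the norm. As a result, the expected number of samples in a ball of radius $r$ is about $(2r)^d$ times an average of $f$ over a box, and $l$ enters only through the sides of this box. The bias of (2) is then a sum, over $|l|>L$, of mixed differences with respect to these sides.

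A pointwise estimate gains a factor $w^s$ from each short side $w$. After integration over the center of the box, summation by parts gains a second factor $w^s$, in all short directions simultaneously. The gain thus depends on the product of the sides, which is of order $1/n_l$ where $f$ is not small. Condition (b) controls the remaining region. The details are in Appendix A. ∎

**Theorem 2.** For every pdf, $\operatorname{Var}[\hat h(X)]=\mathcal O\left((\ln N)^{2d}/N\right)$.

The proof is in Appendix B. By Theorems 1 and 2,
$$\sup_{f\in\mathcal F}\mathbb E[(\hat h(X)-h(X))^2]=\mathcal O\!\left(N^{-2\min\{1/2,\,2s,\,\kappa\}}(\ln N)^{2d+2}\right).\tag{3}$$

In the parametric regime, averaging removes the logarithms. Let $n$ be the largest power of two not exceeding $N/(\ln N)^{2d+1}$. Independently draw $B=\lceil(\ln N)^{4d+2}\rceil$ ordered subsamples of size $n$, each without replacement. Let $\tilde h(X)$ be the average of (2) over these subsamples.

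**Theorem 3.** If $s>1/4$ and $\kappa>1/2$, then
$$\sup_{f\in\mathcal F}N\,\mathbb E\left[\Big(\tilde h(X)+\frac1N\sum_{j=1}^N\ln f(x(j))\Big)^2\right]\to0.$$
In particular, $\sqrt N(\tilde h(X)-h(X))$ converges in distribution to $\mathcal N(0,\operatorname{Var}[\ln f(X)])$.

*Proof.* (Outline) Averaging suppresses the terms of order two and higher in the Hoeffding decomposition. The first order term is the derivative of $\mathbb E[\hat h]$ with respect to $f$, and the cancellation behind Theorem 1 also applies to this derivative. See Appendix C. ∎

Thus $\tilde h$ is efficient in the sense of [9]: to first order, it equals an oracle that knows $f$ at the samples. The next theorem shows that both thresholds are sharp.

**Theorem 4.** Let $\tau<1$ and let $M$ be sufficiently large. Then
$$\inf_{\check h}\sup_{f\in\mathcal F}\mathbb E[(\check h-h(X))^2]=N^{-2\nu+o(1)},\qquad \nu=\min\left\{\frac12,\frac{4s}{4s+1},\kappa\right\},$$
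in which the infimum is over all estimators.

The proof is in Appendix D. By (3), the combined KL estimator attains $\nu$ whenever $s\ge1/4$ or $\kappa\le2s$. In the remaining case our bound for it falls short, and we attain $\nu$ with a different estimator, which uses the parameters of the class.

We now compare with related work. The weighted estimators in [8]–[11] keep the shape of the neighborhood fixed and cancel terms of a Taylor expansion, so they need derivatives of high order. Estimator (2) varies the shape and uses no such expansion. Our rates do not contradict the lower bounds in [1], [7], which concern isotropic classes. The exponent $2s$ in place of $s$ resembles the doubling of smoothness known for the bias of estimators of $\int f^2$ [20].

## III. Mutual Information Estimator

Let $Z=(X,Y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, and let $d=d_x+d_y$. Define
$$\hat I(X;Y)=\hat h(X)+\hat h(Y)-\hat h(Z),$$
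and define $\tilde I(X;Y)$ from $\tilde h$ in the same way. The KSG estimator couples its three entropy estimates so that their biases partly cancel. We do not need this coupling, since each bias is already small.

**Assumption 2.** The joint pdf $f$ satisfies Assumption 1, and the marginal pdfs $f_X$, $f_Y$ satisfy Assumption 1(a) with the same constants.

If $\gamma=0$, the marginal conditions are automatic: let $t\to0$ in (a) and integrate out the other variable. No bound on the conditional pdfs is imposed.

**Theorem 5.** The following statements hold uniformly under Assumption 2.

(i) The mean square error of $\hat I(X;Y)$ satisfies the bound in (3).

(ii) If $s>1/4$ and $\kappa>1/2$, then
$$N\,\mathbb E\left[\Big(\tilde I(X;Y)-\frac1N\sum_{j=1}^N\ln\frac{f(x(j),y(j))}{f_X(x(j))f_Y(y(j))}\Big)^2\right]\to0.$$

(iii) If $\tau<1$ and $M$ is sufficiently large, the minimax mean square error for $I(X;Y)$ is $N^{-2\nu+o(1)}$.

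*Proof.* The function $p\mapsto\min\{p,t\}$ is subadditive, so both marginals inherit (b). Their values of $\kappa$ are at least that of the joint pdf. Applying (3), Theorem 3 and Theorem 4 to the three pdfs gives (i), (ii) and the upper bound in (iii).

In each lower bound construction in Appendix D, all pdfs have the same $X$ marginal and the same $Y$ marginal. Hence $I(X;Y)$ is a constant minus $h(Z)$, and the lower bound carries over. ∎

The upper bounds apply in the same way to any fixed linear combination of entropies of groups of coordinates, such as conditional mutual information.

## IV. Examples

We now verify Assumption 1 for several families. For $\beta>0$ and $p=\lceil\beta\rceil-1$, call a function $\beta$-Hölder if its partial derivatives of orders $1,\dots,p$ are bounded, and those of order $p$ change by at most $C\|v\|^{\beta-p}$ under shifts with $\|v\|\le1$. The function itself may be unbounded.

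**Proposition 1.** Assumption 1(a) holds for some $M$ in each of the following cases.

(i) *Memoryless channels.* Suppose $f(x)=\int\prod_iW_i(x_i|u)\,\pi(du)$, in which $\pi$ is any probability measure and
$$|\ln W_i(y|u)-\ln W_i(y'|u)|\le C|y-y'|^s\quad\text{for all }u\text{ and }|y-y'|\le1.$$
Then (a) holds with this $s$ and $\gamma=0$.

(ii) *Smooth log-densities and graphical models.* Suppose
$$|\Delta_v^S\ln f|\le C\prod_{i\in S}|v_i|^s\quad\text{for all }v\in[-1,1]^d\text{ and }S\ne\emptyset.\tag{4}$$
Then (a) holds with $\gamma=0$. Condition (4) holds with $s=\beta/c$ if $\ln f$ is a finite sum of $\beta$-Hölder functions of at most $c$ coordinates each, with $\beta\le c$.

(iii) *Slowly growing relative derivatives.* Suppose $f\in C^d$, $0<\gamma\le1/d$, and $|\prod_{i\in S}\partial_if|\le Cf^{1-\gamma|S|}$ for all nonempty $S$, the product denoting a mixed partial derivative. Then (a) holds with $s=1$.

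(iv) *Bounded Hessian.* If $f\in W^{2,\infty}$, then (a) holds with $\gamma=1/2$ and $s=\min\{1,2/d\}$.

**Proposition 2.** If $\mathbb E\prod_i(1+|X_i|)^\alpha<\infty$, then (b) holds for every $\tau<\alpha/(1+\alpha)$. If the support is bounded, (b) holds with $\tau=1$. If (a) holds with $\gamma=0$, and $\tau<1$, then (b) is equivalent to $P(f(X)\le t)\le\mu t^\tau$ for some $\mu$ and all $t>0$.

Both propositions are proved in Appendix E. With Theorems 3 and 5, they give the following result.

**Corollary 1.** Suppose $\mathbb E\prod_i(1+|X_i|)^\alpha<\infty$ for some $\alpha>1$. Let $f$ be a channel output as in (i) with $s>1/4$, or a graphical model as in (ii) with $\beta>c/4$. Then, in every dimension, $\tilde h$ is efficient for $h(X)$, and $\tilde I$ is efficient for the mutual information between any two disjoint groups of coordinates.

For example, Lipschitz potentials on pairs and triples of coordinates suffice. The graph, the potentials, the channel and its input distribution may all be unknown.

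Every nondegenerate Gaussian pdf satisfies (iii) with arbitrarily small $\gamma$, and (b) with every $\tau<1$. The bias of (2) is then $\mathcal O(N^{-1+\delta})$ for every $\delta>0$, in every dimension. In case (iv), Theorem 1 gives the exponent $2\tau/(d+2)$ of [1].

Finally, suppose $f$ is supported on $(0,1)^d$ and satisfies (4) inside this cube. Let $X_i'=\ln(X_i/(1-X_i))$. The pdf of $X'$ satisfies (4) on $\mathbb R^d$ and has exponential tails, and
$$h(X)=h(X')+\mathbb E\sum_i\ln(X_i(1-X_i)).$$
Estimating the last term by its sample mean gives efficiency for $s>1/4$, despite the jump of $f$ at the boundary.

## V. Conclusion

We have shown that a signed sum of KL estimators over dyadic rescalings estimates entropy and mutual information at a rate governed by mixed smoothness and tail behavior. After subsample averaging it is efficient for $s>1/4$ and $\kappa>1/2$. We have also determined the minimax exponent, which shows that these thresholds cannot be improved.

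The results are asymptotic in $N$ for fixed $d$. The constants and the powers of $\ln N$ grow with $d$, and mixed smoothness depends on the coordinate system. Reducing these factors, and finding a kNN estimator that attains $4s/(4s+1)$ for $s<1/4$, remain open.

## Appendix A. Proof of Theorem 1: the Bias of the Combined KL Estimator

Unless stated otherwise, positive constants $C,c$ depend only on $d,k,s,\gamma,\tau,M$, and $\|\cdot\|$ is the maximum norm. Let $A_w\phi(x)$ be the mean of $\phi$ over $\prod_i[x_i-w_i,x_i+w_i]$. Given $l$ and $r>0$, write
$$\lambda=(2r)^d,\qquad w_i=r2^{-l_i},\qquad T=\prod_i\max\{1/r,2^{-l_i}\}=r^{-d}\prod_i\max\{1,w_i\}.$$

**Lemma 1.** Under Assumption 1:

(i) If $0<t\le1$ and $\|x-x'\|\le2t^\gamma$, then $f(x')+t\le C(f(x)+t)$. Also $f\le C$.

(ii) $P(f(X)\le t)\le Mt^\tau$, and $\mathbb E|\ln f(X)|^3\le C$.

(iii) For each fixed $c>0$ and all $R\in\mathcal R$, $\int_Rf\exp(-c\lambda A_wf)\le C\min\{P(R),T\}$.

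*Proof.* By (a) with $|S|=1$, a step of length at most $t^\gamma$ in one coordinate multiplies $f+t$ by at most $1+M$. At most $2d$ such steps lead from $x$ to $x'$. Taking $t=1$ and integrating over a unit cube gives $f\le C$.

For (ii), sum $\int_Rf\mathbf 1(f\le t)\le\min\{P(R),t\}$ over $R$. The moment bound follows from this and $f\le C$.

For (iii), divide $R$ into cells with sides $b_i=1/\lceil1/w_i\rceil$, so that $\frac12\min\{1,w_i\}\le b_i\le w_i$. A cell containing a point with $A_wf\le y$ lies in the box of that point, so its probability is at most $y\prod_i2w_i$. Hence
$$\int_Rf\,\mathbf 1(A_wf\le y)\le4^dy\prod_i\max\{1,w_i\}.$$
Integration against $c\lambda e^{-c\lambda y}dy$ gives the bound $CT$. The bound $P(R)$ is trivial. ∎

Let $Q(y)=e^{-y}\sum_{j<k}y^j/j!$. Fix a measurable function $u$ with $|u|\le2$ and $\int fu=0$, and define
$$G_l(r)=\int fQ(\lambda A_wf)-\mathbf 1(r<1),$$
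$$H_l(r)=\int f\left[uQ(\lambda A_wf)+\lambda A_w(fu)\,Q'(\lambda A_wf)\right].$$
The function $G_l$ describes the mean of $\hat h_l$. Its derivative $H_l$ in the direction $fu$ is needed in Appendix C, and we treat both together. All bounds are uniform in $u$. Lemma 1 and (b) give
$$|G_l(r)|+|H_l(r)|\le\begin{cases}Cr^d,&r<1,\\ CT^\tau,&r\ge1.\end{cases}\tag{5}$$

For an array $(a_l)$, set to zero when an index is negative, let
$$\nabla a_l=\sum_{e\in\{0,1\}^d}(-1)^{|e|}a_{l-e}.$$
The main estimate is the following lemma, which is proved in Appendix A-B.

**Lemma 2.** For all $l\ne0$ and $r>0$,
$$|\nabla G_l(r)|\le Cn_l^{-\min\{2s,\kappa\}}\ln n_l,\qquad |\nabla H_l(r)|\le Cn_l^{-\min\{s,\kappa\}}\ln n_l.$$

Write $\mathcal C_La$ for the signed sum (2) with $a_l$ in place of $\hat h_l$. Since $\sum_{j\le q}(-1)^j\binom dj=(-1)^q\binom{d-1}q$, we have
$$\mathcal C_La=\sum_{|l|\le L}\nabla a_l,\qquad a_{(J,\dots,J)}=\sum_{\max_il_i\le J}\nabla a_l.\tag{6}$$
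In particular, $\mathcal C_L$ preserves constants. The absolute values of its coefficients sum to $\mathcal O(L^{d-1})$.

**Lemma 3.** Let $a_l=d\int_{1/n_l}^{n_l}G_l(r)\frac{dr}r$ and $b_l=d\int_{1/n_l}^{n_l}H_l(r)\frac{dr}r$. Then
$$|\mathcal C_La-h(X)-\psi(k)+d\ln2|\le CL^{d+1}2^{-L\min\{2s,\kappa\}},$$
$$\left|\mathcal C_Lb+\int fu\ln f\right|\le CL^{d+1}2^{-L\min\{s,\kappa\}}.$$

*Proof.* At any index $l'$, we have $T=1/n_{l'}$ for $r\ge n_{l'}$. By (5), extending the integrals defining $a_{l-e}$ and $b_{l-e}$ to $[1/n_l,n_l]$ changes them by $\mathcal O(n_l^{-\tau})$. Lemma 2 therefore gives
$$|\nabla a_l|\le C|l|^22^{-|l|\min\{2s,\kappa\}},$$
and the same bound for $\nabla b_l$ with $s$ in place of $2s$. There are at most $(m+1)^{d-1}$ indices with $|l|=m$. By (6), it remains to identify the limits along $l=(J,\dots,J)$ as $J\to\infty$.

On this diagonal, $T=\max\{r^{-d},1/n_l\}$. The range $r>n_l^{1/d}$ contributes $\mathcal O(n_l^{-\tau}\ln n_l)$. On the rest, (5) gives the dominating function $C\min\{r^d,r^{-d\tau}\}$. For fixed $r$, the Lebesgue differentiation theorem gives $A_wf\to f$ and $A_w(fu)\to fu$ almost everywhere.

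The function $Q$ is the survival function of a Gamma$(k,1)$ variable, whose logarithm has mean $\psi(k)$. Thus, for $y>0$,
$$d\int_0^\infty[Q(\lambda y)-\mathbf 1(r<1)]\frac{dr}r=\psi(k)-d\ln2-\ln y,\qquad d\int_0^\infty\lambda yQ'(\lambda y)\frac{dr}r=-1.$$
Fubini's theorem applies because $\mathbb E|\ln f(X)|<\infty$. Using $\int fu=0$, we obtain $a_l\to h(X)+\psi(k)-d\ln2$ and $b_l\to-\int fu\ln f$. ∎

We now prove Theorem 1. Let $n=n_l$. The $\|\cdot\|_l$ ball of radius $r$ at $x$ has probability $\lambda A_wf(x)/n$. Put $Q_n(y)=P(\mathrm{Binomial}(n-1,y/n)<k)$. Then
$$\mathbb E\ln\rho_l(1)=\int_{1/n}^n\left[\int fQ_n(\lambda A_wf)-\mathbf 1(r<1)\right]\frac{dr}r.\tag{7}$$

For $0\le m\le k+1$, $0\le y\le n$ and large $n$, we have $|(1-y/n)^{n-m}-e^{-y}|\le Ce^{-y/4}/n$. For $y\le\sqrt n$, this follows by expanding the logarithm. For larger $y$, both terms are at most $e^{-y/2}$. Applying this to the explicit formulas for $Q_n$ and $Q_n'$ gives
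$$|Q_n(y)-Q(y)|+y|Q_n'(y)-Q'(y)|\le C/n.\tag{8}$$
Since $\psi(n)=\ln n+\mathcal O(1/n)$, it follows that
$$\mathbb E\hat h_l=-\psi(k)+d\ln2+a_l+\mathcal O(n^{-1}\ln n).$$
Every $n_l$ in (2) has order $N$, so the last terms add up to $\mathcal O((\ln N)^d/N)$. Theorem 1 now follows from Lemma 3.

### A. A cancellation lemma

Fix $S\subseteq\{1,\dots,d\}$, a length $\eta>0$, and $0<w_i\le\eta/2$ for $i\in S$. Put $V=\prod_{i\in S}(w_i/\eta)$. For $e\in\{0,1\}^S$, let $A^e$ average over the coordinates in $S$ only, with half-widths $2^{e_i}w_i$. Define the local norm
$$[\phi](x)=\sup\frac{|\Delta_v^B\phi(x')|}{\prod_{i\in B}|v_i/\eta|^s},$$
in which the supremum is over $B\subseteq S$ (including $B=\emptyset$), $0<|v_i|\le\eta$ and $\|x'-x\|\le2\eta$. Let $\phi^*(x)=\sup_{\|x'-x\|\le2\eta}|\phi(x')|$.

**Lemma 4.** Let $u_0,u_1,g$ be bounded and measurable, with $u_0$ compactly supported and $g\ge0$. Let $\Phi$ be $Q$ or $Q'$, and put
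$$W(x)=(1+[g](x))^{2d}\exp\Big(-\tfrac12\inf_{\|x'-x\|\le2\eta}g(x')\Big).$$
Then
$$\Big|\sum_{e\in\{0,1\}^S}(-1)^{|e|}\int u_0\,(A^eu_1)\,\Phi(A^eg)\Big|\le CV^{2s}\int[u_0][u_1]W.$$
The bound also holds with $V^s$ in place of $V^{2s}$, and with either $[u_0]$ replaced by $u_0^*$ or $[u_1]$ replaced by $u_1^*$.

*Proof.* Let $A_i$ and $A_i'$ average coordinate $i$ with half-widths $w_i$ and $2w_i$, and put $D_i=A_i'-A_i$. For $\theta\in[0,1]^S$, the operator $A^\theta=\prod_{i\in S}(A_i+\theta_iD_i)$ is an average of translations by at most $\eta$.

Up to sign, the alternating sum is the integral over $\theta$ of the full mixed derivative in $\theta$. By the product and chain rules, this derivative is a sum of boundedly many terms
$$\int u_0\cdot\Phi^{(m)}(A^\theta g)\cdot(\partial_{B_0}A^\theta u_1)\cdot\prod_{a=1}^m(\partial_{B_a}A^\theta g).\tag{9}$$
Here $B_0,\dots,B_m$ partition $S$, only $B_0$ may be empty, and
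$$\partial_BA^\theta=\prod_{i\in B}D_i\prod_{i\in S\setminus B}(A_i+\theta_iD_i).$$
Thus each $D_i$ occurs in exactly one factor of (9).

Since the averages are symmetric,
$$A_i=\mathrm{Id}-\frac12\int_0^1\Delta_{i,aw_i}\Delta_{i,-aw_i}\,da.$$
Hence $D_i$ is an integral of $\Delta_{i,b_i}\Delta_{i,-b_i}$ against a signed measure on $0<b_i\le2w_i$, of total variation at most one. It suffices to bound (9) for fixed $b=(b_i)$.

For each $i\in S$ in turn, remove $\Delta_{i,-b_i}$ from its factor by
$$\int(\Delta_{i,-b_i}\phi_1)\,\phi_2=\int\phi_1\,\Delta_{i,b_i}\phi_2,$$
in which $\phi_2$ is the product of the other factors. Expand $\Delta_{i,b_i}\phi_2$ by the discrete product rule. In each resulting term, one factor receives $\Delta_{i,b_i}$, and each of the others is either unchanged or translated by $b_ie_i$. All these operators commute. At the end we have boundedly many integrals of products, in which *each $i\in S$ occurs as a single difference in exactly two distinct factors*.

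Consider a factor that comes from $\phi\in\{u_0,u_1,g\}$ and carries the differences in a set $B$. It is an average of translates of $\Delta_b^B\phi$ by at most $2\eta$. It is therefore bounded by $[\phi]\prod_{i\in B}(2w_i/\eta)^s$.

For the remaining factor, we use the identity, valid for smooth $\Psi$,
$$\Delta_b^B\Psi(\phi)=\int_{[0,1]^B}\frac{\partial^{|B|}}{\prod_{i\in B}\partial\sigma_i}\,\Psi\Big(\prod_{i\in B}(\mathrm{Id}+\sigma_i\Delta_{i,b_i})\phi\Big)\,d\sigma.\tag{10}$$
The integrand is a sum over partitions of $B$. Each term is a derivative of $\Psi$, evaluated at a convex combination of corner values of $\phi$, times one averaged difference $\Delta_b^{B'}\phi$ for each block $B'$.

Take $\Psi=\Phi^{(m)}$ and $\phi=A^\theta g$. Since $|\Phi^{(j)}(y)|\le Ce^{-y/2}$ for $j\le2d$, the factor is at most
$$C(1+[g])^d\exp\Big(-\tfrac12\inf_{\|x'-x\|\le2\eta}g(x')\Big)\prod_{i\in B}(w_i/\eta)^s.$$
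Multiplying the bounds proves the first claim.

For the second claim, bound the factor from $u_0$ by $2^du_0^*$, or the factor from $u_1$ by $2^du_1^*$. Each $i$ still occurs in at least one other factor, which gives $V^s$. ∎

### B. Proof of Lemma 2

Write $n=n_l$. Since $l\ne0$, the indicator in $G_l$ cancels in $\nabla G_l$.

*1) Localization.* Insert the partition of unity $\chi_j(x)=\prod_i(1-|x_i-j_i|)_+$, $j\in\mathbb Z^d$, into the outer integrals defining $G_l$ and $H_l$. Put $K_j=j+[-4,4)^d$ and $P_j=P(K_j)$. Indices with $P_j=0$ contribute nothing. For the others, define
$$m_j=\min\{P_j,T\},\qquad t=\min\{P_j,r^{-d}\},\qquad\eta=t^\gamma,$$
$$S=\{i:\ l_i\ge1,\ w_i\le\eta/2\},\qquad V_j=\prod_{i\in S}(w_i/\eta).$$
Note that $t\le m_j\le1$ and $\lambda t\le2^d$.

*2) The contribution of one index.* In the sum defining $\nabla$, fix $e_i$ for $i\notin S$. There are at most $2^d$ admissible choices. Let $A'$ average these coordinates with half-widths $2^{e_i}w_i$, and put $g=\lambda A'f$.

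Averaging (a) and Lemma 1(i) shows that $[g]\le C(1+g)$, and that $1+g$ changes by at most a constant factor over distances up to $2\eta$. Moreover,
$$\lambda A_wf(x)\le2^d\sup_{\|x'-x\|\le\eta}g(x')\le C(1+g(x)).$$
Therefore
$$(1+g)W\le C\exp(-c\lambda A_wf).$$
Condition (a) and the product rule also give $[\chi_jf]\le C(f+t)\mathbf 1_{K_j}$.

Apply Lemma 4 with $u_0=\chi_jf$, $u_1=1$ and $\Phi=Q$. By Lemma 1(iii), the contribution of $j$ to $|\nabla G_l(r)|$ is at most
$$CV_j^{2s}\int_{K_j}(f+t)\exp(-c\lambda A_wf)\le CV_j^{2s}m_j.\tag{11}$$

For $H_l$, use the second claim of Lemma 4. In its first term, take $u_0=\chi_jfu$ and $u_1=1$, so that $u_0^*\le C(f+t)\mathbf 1_{K_j}$. In its second term, take $u_0=\chi_jf$, $u_1=\lambda A'(fu)$ and $\Phi=Q'$, so that $u_1^*\le C(1+g)$. The contribution of $j$ to $|\nabla H_l(r)|$ is at most $CV_j^sm_j$.

*3) The product of the short sides.* We claim that
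$$V_j\le\min\left\{1,\ \frac{2^d}{n\,m_j^{1+\gamma d}}\right\}.\tag{12}$$
The bound $1$ is clear.

If $r<1$, then $t=m_j=P_j$. We have $w_i\le2^{-l_i}$ for all $i$, and $2^{-l_i}/\eta\ge1/2$ for $i\notin S$. Hence $V_j\le2^d/(n\eta^d)$, which implies (12).

If $r\ge1$, then $w_i>\eta/2$ for every $i\notin S$. Let $p$ be the number of coordinates with $w_i<1$. Then
$$V_j\le2^d\prod_i\min\{1,w_i/\eta\}\le2^d\eta^{-p}\prod_i\min\{1,w_i\}=\frac{2^d}{nT\,t^{\gamma p}}.$$
The definition of $T$ gives $T\le r^{-p}$. If $t=r^{-d}$, then $t^p\ge T^d\ge m_j^d$. If $t=P_j$, then $t^p\ge P_j^d\ge m_j^d$. Together with $T\ge m_j$, this proves (12).

*4) Summation.* By (b) and subadditivity, $\sum_j\min\{P_j,b\}\le8^dMb^\tau$. Thus the $m_j$ that lie in $(b/2,b]$ sum to at most $Cb^\tau$. For $\sigma\in\{s,2s\}$,
$$\sum_jV_j^\sigma m_j\le C\sum_{b=1,\frac12,\frac14,\dots}b^\tau\min\{1,(nb^{1+\gamma d})^{-\sigma}\}.$$
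The terms with $nb^{1+\gamma d}\le1$ form a geometric series with sum $\mathcal O(n^{-\kappa})$. There are $\mathcal O(\ln n)$ other terms. They are monotone in $b$, so each is at most $\max\{n^{-\kappa},n^{-\sigma}\}$. This proves Lemma 2. ∎

## Appendix B. Proof of Theorem 2: the Variance of the Combined KL Estimator

We use Stone's cone argument [21], with orthants as cones. Suppose $y,y'$ lie in the same closed orthant at $x(1)$, and $\|y'-x(1)\|_l\le\|y-x(1)\|_l$. Then $\|y-y'\|_l\le\|y-x(1)\|_l$. Hence deleting $x(1)$ can change $\epsilon_l(j)$ only for the $k$ samples closest to $x(1)$ in each orthant.

Replacing one sample therefore changes at most $2^{d+1}k+1$ terms in (1), each by at most $2\ln n_l$. It changes $\hat h_l$ by at most $C(\ln N)/N$, and $\hat h(X)$ by at most
$$C(\ln N)^d/N.\tag{13}$$
The Efron–Stein inequality completes the proof. ∎

## Appendix C. Proof of Theorem 3: Efficiency

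Let $\hat h^{(n)}$ be estimator (2) computed from $n$ samples, and put
$$\varphi(x)=\sum_{j=1}^n\left(\mathbb E[\hat h^{(n)}\mid x(j)=x]-\mathbb E\hat h^{(n)}\right).$$
Let $U$ be the average of $\hat h^{(n)}$ over all ordered subsamples of size $n$. By Theorem 2,
$$\mathbb E(\tilde h-U)^2\le\frac{\operatorname{Var}[\hat h^{(n)}]}B\le\frac C{N\ln N}.$$

In the Hoeffding decomposition [22], the variance of the order $j$ component of $U$ is $\binom nj/\binom Nj\le(n/N)^j$ times that of its symmetrized kernel. Hence
$$\mathbb E\Big(U-\mathbb EU-\frac1N\sum_{j=1}^N\varphi(x(j))\Big)^2\le\frac{n^2}{N^2}\operatorname{Var}[\hat h^{(n)}]\le\frac C{N\ln N}.$$
Since $\min\{2s,\kappa\}>1/2$, Theorem 1 gives $\mathbb EU-h(X)=o(N^{-1/2})$. It remains to show that $\xi=\varphi+\ln f+h(X)$ tends to zero in $L^2(P)$, uniformly over $\mathcal F$.

For $u$ as in Appendix A, $\int fu\varphi$ is the derivative at $z=0$ of the mean of $\hat h^{(n)}$ under the pdf $f(1+zu)$. Differentiate (7) and use (8), noting that $|A_w(fu)|\le2A_wf$. With $L=\log_2n$, this gives
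$$\int fu\varphi=\mathcal C_Lb+\mathcal O((\ln n)^d/n).$$
By Lemma 3, $|\int fu\xi|\le Cn^{-c}$ uniformly in $u$.

Since $\xi$ has mean zero, the choice $u=\operatorname{sign}\xi-\mathbb E\operatorname{sign}\xi(X)$ yields $\mathbb E|\xi(X)|\le Cn^{-c}$. By (13), $|\varphi|\le C(\ln n)^d$, so Lemma 1(ii) gives $\mathbb E|\xi(X)|^3\le C(\ln n)^{3d}$. Finally,
$$\mathbb E\xi(X)^2\le\left(\mathbb E|\xi(X)|\cdot\mathbb E|\xi(X)|^3\right)^{1/2}\to0.$$
The central limit theorem for the sample mean of $\ln f$ gives the last assertion. ∎

## Appendix D. Proof of Theorem 4: the Minimax Exponent

### A. Lower bound

We use the method of two fuzzy hypotheses [23, Sec. 2.7.4]. Suppose two priors give sample distributions whose total variation distance stays below one by a fixed amount. Suppose also that, with probability tending to one, the functional lies in two sets at distance $D$ under the two priors. Then the minimax mean square error is at least $cD^2$.

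For an integer $E\ge1$, define the pdf
$$\phi_E(x)=(E+2)^{-d}\prod_i\exp(-\operatorname{dist}(x_i,[0,E])).$$
It satisfies (a) with $s=1$ and $\gamma=0$, uniformly in $E$, and hence for all $s$ and $\gamma$. So do mixtures of translates of such pdfs.

Let $\omega(x)=\prod_i\sin(2\pi x_i)$ on $[0,1]^d$, and let $\omega=0$ elsewhere. For $1/b$ an integer, divide $[0,E]^d$ into $J=(E/b)^d$ cells of side $b$, and put
$$\Omega_\theta(x)=\sum_j\theta_j\,\omega(x/b-j),\qquad|\theta_j|\le1/2.$$
At most $2^d$ cells contribute to a mixed difference, so
$$|\Delta_v^S\Omega_\theta|\le C\|\theta\|_\infty\prod_{i\in S}(|v_i|/b)^s.\tag{14}$$
The function $\Omega_\theta$ integrates to zero in each coordinate on each cell. Adding a multiple of it to a pdf therefore preserves all proper marginals, all cell probabilities and all $P(R)$, $R\in\mathcal R$.

Define
$$\Lambda(a)=\int_{[0,1]^d}(1+a\omega)\ln(1+a\omega)=\sum_{m=2,4,\dots}\frac{a^m\int\omega^m}{m(m-1)}.$$

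*1) The exponents $1/2$ and $4s/(4s+1)$.* This is the construction of [17], [18]. Let $E=1$ and $f_\theta=\phi_1+3^{-d}\Omega_\theta$. Then
$$h(f_\theta)=h(\phi_1)-3^{-d}J^{-1}\sum_j\Lambda(\theta_j).$$
By (14), $f_\theta\in\mathcal F$ for large $M$ whenever $\|\theta\|_\infty\le J^{-s}/2$.

For $J=1$, compare $\theta=1/4$ with $\theta=1/4+N^{-1/2}$. The Kullback–Leibler divergence per sample is $\mathcal O(1/N)$, and the entropies differ by at least $cN^{-1/2}$.

Next take $J\asymp N^{2/(4s+1)}$ and $a=J^{-s}/2$. Compare $\theta=0$ with independent symmetric signs $\theta_j=\pm a$. With $\theta'$ an independent copy of $\theta$, the two sample distributions satisfy
$$1+\chi^2=\mathbb E\Big(1+\frac{\int\omega^2}{3^dJ}\sum_j\theta_j\theta_j'\Big)^N\le\exp(N^2a^4/J)\le C.$$
The entropies differ by $3^{-d}\Lambda(a)\ge cN^{-4s/(4s+1)}$.

*2) The exponent $\kappa$.* We match moments, as in [1], [24]. Fix $\delta>0$. Put $t=(E+2)^{-d/(1-\tau)}$, and choose $E$ so that $t^{1+\gamma d}\asymp N^{-1-\delta}$. Let $b=1/\lceil t^{-\gamma}\rceil$ and
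$$f_\theta(x)=(1-t^\tau)\phi_1(x-x_0)+t^\tau\phi_E(x)+t\,\Omega_\theta(x).$$
The second term equals $t$ on $[0,E]^d$. Take $x_0\in\mathbb Z^d$ so far away that the first term is at most $t/N$ there. Uniformly in $\theta$,
$$h(f_\theta)=\text{const}-tb^d\sum_j\Lambda(\theta_j)+o(t^\tau).\tag{15}$$

We check (a) at an arbitrary level $t'\le1$. By (14) and $\gamma sd\le1$,
$$t\,|\Delta^S_{t'^\gamma v}\Omega_\theta(x)|\le Ct\,(t'/t)^{\gamma s|S|}\prod_{i\in S}|v_i|^s\le C(t+t')\prod_{i\in S}|v_i|^s.$$
The left side vanishes unless $x$ is within distance one of $[0,E]^d$, where $f_\theta(x)\ge ct$. The unperturbed pdf satisfies (a) and is at most $2f_\theta$. Thus (a) holds.

Condition (b) follows from $\min\{p,t'\}\le p^{1-\tau}t'^\tau$ and
$$\sum_{R\in\mathcal R}P(R)^{1-\tau}\le C+Ct^{1-\tau}(E+2)^d\le C.$$

Fix an integer $K>1/\delta$. Since $\Lambda$ is not a polynomial, one of its divided differences of order $K+1$ on $[-1/2,1/2]$ is nonzero. Normalizing the positive and negative parts of this divided difference gives two probability measures. They have equal first $K$ moments and different means of $\Lambda$. Under each prior, draw the $\theta_j$ independently from one of these measures.

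The likelihood factors over cells, and its degree in $\theta_j$ is at most the number of samples in cell $j$. The two sample distributions therefore agree on the event that every cell has at most $K$ samples. Each cell has probability at most $2tb^d$, and $J\le1/(tb^d)$. So the complement of this event has probability at most
$$J(2Ntb^d)^{K+1}=\mathcal O(N^{1-\delta K})\to0.$$

Since $J\to\infty$, Chebyshev's inequality and (15) separate the entropies by a constant multiple of $tb^dJ\asymp t^\tau\asymp N^{-(1+\delta)\kappa}$. As $\delta$ is arbitrary, the lower bound follows.

### B. Upper bound

By (3), only $s<1/4$ remains. Put $\nu_0=4s/(4s+1)$. We first estimate integrals of powers of $f$ on one cube. The use of Haar expansions and U-statistics for this purpose follows [25], [26].

**Lemma 5.** Let $R$ be a cube of side $b\le\min\{1,t\}^\gamma$ on which $f\le4t$, and suppose $n=Ntb^d\ge2$. For each fixed $m$, there is an estimator of $b^{-d}\int_R(f/t)^m$ with root mean square error $\mathcal O(n^{-\nu_0}(\ln n)^{md})$.

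*Proof.* Rescale $R$ to $[0,1)^d$, and let $g$ be $f/t$ in these coordinates. Each sample has density $(n/N)g$ on this cube.

Let $K_l(x,y)$ be the kernel of the projection onto the tensor Haar functions of level $l$, with level zero denoting constants. Then $|K_l|\le2^{|l|}$, and $|K_l|$ has integral one in each argument. The projection $g_l$ is bounded by averages of mixed differences in the coordinates with $l_i\ge1$. Hence (a) gives $\|g_l\|_\infty\le C2^{-s|l|}$, and
$$\int g^m=\sum_{l^1,\dots,l^m}\int\prod_{a=1}^mg_{l^a}.$$

Choose $K$ with $2^K\asymp n^{2/(4s+1)}$, and keep the $\mathcal O(K^{md})$ terms with $\sum_a|l^a|\le2K$. The omitted terms sum to $\mathcal O(K^{md}2^{-2sK})=\mathcal O(K^{md}n^{-\nu_0})$.

Each kept term is estimated without bias by the U-statistic with kernel
$$\Psi(y_1,\dots,y_m)=(N/n)^m\int\prod_aK_{l^a}(x,y_a)\,dx,$$
taken to be zero if some $y_a$ is outside the cube. Its variance is at most $C\sum_{I\ne\emptyset}N^{-|I|}\mathbb E\Psi_I^2$, in which $\Psi_I$ is the conditional mean of $\Psi$ given the arguments indexed by $I$.

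With $i=|I|$, we have $|\Psi_I|\le C(N/n)^i\bar\Psi$, in which $\bar\Psi=\int\prod_{a\in I}|K_{l^a}(x,y_a)|\,dx$. The function $\bar\Psi$ has integral one. Integrating the kernel with the largest $|l^a|$, and bounding the others pointwise, gives $\bar\Psi\le2^{2K(1-1/i)}$. The variance is therefore at most
$$C\sum_{i=1}^mn^{-i}2^{2K(1-1/i)}\le C\,2^Kn^{-2}\le Cn^{-2\nu_0},$$
because $cn\le2^K\le Cn^2$. The triangle inequality over the kept terms completes the proof. ∎

We may assume that two independent samples of size $N$ are available. Let $\zeta$ be smooth, nonnegative and supported on $[1/2,2]$, with $\sum_{t\in2^{\mathbb Z}}\zeta(y/t)=1$ for $y>0$. Then
$$h(X)=\sum_t\int F_t(f/t),\qquad F_t(y)=-ty\ln(ty)\,\zeta(y).$$
Fix a small $\delta>0$. By Lemma 1, only levels $t\le C$ occur, and the levels with $t^{1+\gamma d}<N^{-1+(d+3)\delta}$ contribute $\mathcal O(N^{-\kappa+(d+3)\delta}\ln N)$. Discard them. There remain $\mathcal O(\ln N)$ levels.

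For each remaining $t$, tile $\mathbb R^d$ by cubes of side $b=\min\{1,t\}^\gamma N^{-\delta}$, so that $n=Ntb^d\ge N^{3\delta}$. Let $\hat f$ be the histogram of the first sample. Except with probability $\mathcal O(Ne^{-cN^\delta})$,
$$|\hat f(x)-f(x)|\le CN^{-s\delta}(f(x)+t)\quad\text{for all }x.\tag{16}$$
Indeed, (a) bounds the oscillation of $f$ on each cube. Bernstein's inequality bounds the deviation of the count in a cube $R$ by $N^{-\delta}(NP(R)+n)$. For the union bound, pool the cubes with probability below $1/N$ into at most $N+1$ groups, each with probability at most $2/N$.

On each cube, replace $F_t$ by its Taylor polynomial at $\hat f/t$, of fixed degree $m\ge1/(s\delta)$. On the event (16), both $F_t(f/t)$ and this polynomial vanish unless $t/4\le f\le4t$ throughout the cube. By Lemma 1(ii), such cubes have total volume at most $Ct^{\tau-1}$. The total Taylor remainder is $\mathcal O(N^{-1}\ln N)$, and the coefficients of the polynomials are $\mathcal O(t\ln N)$.

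Estimate the integrals of the powers of $f/t$ from the second sample by Lemma 5. By the triangle inequality, the conditional root mean square error at level $t$ is
$$\mathcal O\left(t^\tau n^{-\nu_0}(\ln N)^{md+1}\right)=\mathcal O\left(N^{-\min\{\nu_0,\kappa\}+(d+1)\delta}\right).$$
Here we used that $t^\tau(Nt^{1+\gamma d})^{-\nu_0}$ is monotone in $t$.

Sum over the levels, and clip the result to a fixed interval containing all entropies of pdfs in $\mathcal F$. The event on which (16) fails is then negligible. Since $\delta$ is arbitrary, Theorem 4 follows. ∎

## Appendix E. Proof of Propositions 1 and 2

*Proposition 1(i).* For fixed $u$, the mixed difference of the product is the product of one-dimensional differences. Each of these is at most $CW_i(x_i|u)|v_i|^s$ in absolute value. Integrate over $u$.

*Proposition 1(ii).* Apply (10) with $\Psi=\exp$ and $\phi=\ln f$. By (4), the corner values of $\ln f$ differ from $\ln f(x)$ by at most a constant. Hence $|\Delta_v^Sf(x)|\le Cf(x)\prod_{i\in S}|v_i|^s$.

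Now let $\phi$ be a $\beta$-Hölder function of $c$ coordinates. Then $\Delta_v^S\phi=0$ unless $S$ consists of such coordinates. If $|S|\le p$, then $|\Delta_v^S\phi|\le C\prod_{i\in S}|v_i|$. Otherwise, label the increments in $S$ so that $|v_1|\le|v_2|\le\cdots$. Using smoothness in the first $p+1$ of them gives
$$|\Delta_v^S\phi|\le C|v_1|\cdots|v_p|\,|v_{p+1}|^{\beta-p}\le C\prod_{i\in S}|v_i|^{\beta/|S|}\le C\prod_{i\in S}|v_i|^{\beta/c}.$$

*Proposition 1(iii).* The case $|S|=1$ shows that $f^\gamma$ is Lipschitz. Hence $f\le C(f(x)+t)$ within distance $t^\gamma$ of $x$. Integrating the mixed derivative over the box gives
$$|\Delta^S_{t^\gamma v}f(x)|\le Ct^{\gamma|S|}(f(x)+t)^{1-\gamma|S|}\prod_{i\in S}|v_i|\le C(f(x)+t)\prod_{i\in S}|v_i|.$$

*Proposition 1(iv).* Nonnegativity and Taylor's theorem give $|\partial_if|\le C\sqrt f$. Thus $|\Delta_{i,\sqrt t\,v_i}f|\le C(\sqrt{ft}+t)|v_i|$. For $|S|\ge2$, use the Hessian bound on the two smallest increments $v_1,v_2$:
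$$|\Delta^S_{\sqrt t\,v}f|\le Ct|v_1v_2|\le Ct\prod_{i\in S}|v_i|^{2/d}.$$

*Proposition 2.* Let $p_j=P(j+[0,1)^d)$ and $\pi_j=\prod_i(1+|j_i|)$. By Hölder's inequality,
$$\sum_jp_j^{1-\tau}\le\Big(\sum_jp_j\pi_j^\alpha\Big)^{1-\tau}\Big(\sum_j\pi_j^{-\alpha(1-\tau)/\tau}\Big)^\tau.$$
This is finite if $\tau<\alpha/(1+\alpha)$, and (b) follows from $\min\{p,t\}\le p^{1-\tau}t^\tau$. If the support is bounded, the sum in (b) has finitely many nonzero terms, each at most $t$.

For the last claim, one direction is Lemma 1(ii). Conversely, if $\gamma=0$, then $f$ is within a constant factor of $p_j$ on $j+[0,1)^d$. Hence $\sum_{p_j\le t}p_j\le Ct^\tau$. The number of $j$ with $p_j>t$ is then at most $C\sum_{i\ge0}(2^it)^{\tau-1}\le Ct^{\tau-1}$. These two bounds give (b). ∎
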